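\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\egd}{egd}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\!\top}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}
\newcommand{\vn}{\mathbf{n}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vV}{\mathbf{V}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Incompatibility for partially specified\\ correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

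\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a standardised law. Call a graph $F$-compatible if the entries of every
correlation matrix along its edges can be matched by a random vector with all margins $F$.
The complete graph $K_d$ is known to be compatible exactly when $d\le9$ for uniform margins,
and exactly when $d\le5$ for arcsine margins. We extend both thresholds. For uniform margins
we classify the complete multipartite graphs; for example, $K_{p,q}$ is compatible if and only
if $\min(p,q)\le3$ or $p+q\le10$. For arcsine margins we classify all graphs: there are two
forbidden minors, each on six vertices. Finally, if $F$ is determined by its moments, then
infinitely many $r$-connected graphs are $F$-compatible if and only if $F$ is a margin of a
spherically symmetric law on $\R^r$. For $\mathrm{Beta}(k,k)$ margins this means $r\le2k+1$.
\end{abstract}

\section{Introduction}

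Let $F$ be a standardised law on $\R$, meaning one of mean $0$ and variance $1$. Denote by
$P_d$ the set of all $d\times d$ correlation matrices, and by $S_d^F$ the set of those
attained by random vectors whose margins all equal $F$. For the standardised uniform law $u$,
the members of $S_d^u$ are the matrices of Spearman coefficients, and the question whether
$S_d^u=P_d$ goes back to Embrechts, McNeil and Straumann \cite{EMS2002}. The answer is yes for
$d\le9$, by Devroye and Letac \cite{DL2015}. Counterexamples were found by Wang, Wang and Wang
\cite{WWW2019} for $d\ge12$, by Phillips \cite{Phillips2026} for $d=11$, and by Wang and Zhang
\cite{WZ2026} for all $d\ge10$. For the arcsine law, equality holds for $d\le5$
\cite{DL2015}, and Phillips \cite{Phillips2026} proved that it fails for $d\ge6$.

In these results every pair of variables has a prescribed correlation. Often only some pairs
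do, for instance those joining different groups of variables. For a finite simple graph $G$ on
$\{1,\dots,d\}$ with edge set $E$, put
\[
  P(G)=\{(R_{ij})_{ij\in E}:R\in P_d\},\qquad
  S^F(G)=\{(R_{ij})_{ij\in E}:R\in S_d^F\},
\]
and call $G$ \emph{$F$-compatible} if $S^F(G)=P(G)$. The results above concern $G=K_d$. We
prove three theorems about other graphs.

The first, Theorem~\ref{thm:uniform}, determines which complete multipartite graphs are
compatible for uniform margins. In particular, the Spearman coefficients between a group of $p$
variables and a group of $q$ variables have the same joint range as Pearson coefficients if and
only if $\min(p,q)\le3$ or $p+q\le10$. The proof uses the ten directions of \cite{WZ2026}.

The second, Theorem~\ref{thm:arcsine}, solves the problem for arcsine margins on every graph.
A graph is compatible exactly when it avoids two particular six-vertex graphs as minors. This
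contains the threshold of \cite{Phillips2026}. It also shows that eight prescribed
correlations can be incompatible, whereas seven never are; the icosahedral example of
\cite{Phillips2026} prescribes fifteen. The positive half follows from a theorem of E.-Nagy,
Laurent and Varvitsiotis \cite{ELV2014}. For the negative half we give a new obstruction, which
uses the singularity of the arcsine density as well as its moments.

The third, Theorem~\ref{thm:general}, applies to every law determined by its moments, and so
to every bounded law. The known positive results come from projecting a spherically symmetric
vector. We show that if $F$ is not a margin of such a vector in $\R^r$, then all but finitely
many $r$-connected graphs are incompatible, however sparse they are. For uniform margins, for
example, every $4$-connected graph with at least $2200$ vertices is incompatible, while there
are compatible $3$-connected graphs of arbitrarily large order. The main step
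(Lemma~\ref{lem:forms}) extends a general position theorem of Lov\'asz, Saks and Schrijver
\cite{LSS1989} from hyperplanes to hypersurfaces of any fixed degree.

\section{Reducing the problem}\label{sec:red}

The three proofs share the lemmas of this section, in which $F$ is any standardised law.
Recall that $H$ is a minor of $G$ if there are disjoint nonempty connected sets $B_h$ of
vertices of $G$, indexed by the vertices of $H$, such that $G$ has an edge between $B_h$ and
$B_{h'}$ whenever $hh'$ is an edge of $H$.

\begin{lemma}\label{lem:minor}
Every minor of an $F$-compatible graph is $F$-compatible.
\end{lemma}

\begin{proof}
Let $H$ be a minor of the $F$-compatible graph $G$, and represent a point of $P(H)$ by the
inner products of unit vectors $\va_h$. Assign $\va_h$ to every vertex of $B_h$, and arbitrary
unit vectors to the other vertices of $G$. Some random vector with margins $F$ attains the
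resulting point of $P(G)$. Standardised variables with correlation $1$ are almost surely
equal, so its coordinates agree on each $B_h$. Their common values attain the given point of
$P(H)$.
\end{proof}

Call $F$ \emph{$r$-spherical} if it is the law of a coordinate of an orthogonally invariant
random vector in $\R^r$. Uniform measure on a circle shows that the arcsine law is
$2$-spherical, and uniform measure on a sphere in $\R^3$ shows that $u$ is $3$-spherical.
Following \cite{ELV2014}, the \emph{extreme Gram dimension} $\egd(G)$ is the least $r\ge1$
such that every point of $P(G)$ comes from a convex combination of correlation matrices of
rank at most $r$.

The next lemma is the method of \cite{DL2015}, stated for graphs. The rank bound behind its
bipartite case is Tsirelson's; see \cite[Cor.~3.10]{GLL2017}.

\begin{lemma}\label{lem:sph}
Let $F$ be $r$-spherical. A graph $G$ on $d$ vertices is $F$-compatible in each of the
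following cases:
\begin{enumerate}
\item[(a)] $\egd(G)\le r$;
\item[(b)] some set of at most $r$ vertices meets every edge;
\item[(c)] $d<\binom{r+2}2$, or $d=\binom{r+2}2$ and $G$ is bipartite.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vV$ be orthogonally invariant in $\R^r$ with margins $F$. Then $\Cov\vV=I_r$, and
$\ip{\va}{\vV}\sim F$ for every unit vector $\va$.

(a) The Gram matrix of unit vectors $\va_j\in\R^r$ is the correlation matrix of the variables
$\ip{\va_j}{\vV}$. Mixing laws shows that $S_d^F$ is convex, and the claim follows.

(b) Let $C$ be such a set. Write $R\in P_d$ as the Gram matrix of unit vectors $\va_j$ in a
Euclidean space containing $\R^r$, with $\va_i\in\R^r$ for $i\in C$. The projection of $\va_j$
onto $\R^r$ has length at most $1$, so it is the mean of a random unit vector $\vb_j$ in
$\R^r$. Take the $\vb_j$ independent of $\vV$, with $\vb_i=\va_i$ for $i\in C$. The variables
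$X_j=\ip{\vb_j}{\vV}$ have law $F$, and $\E[X_iX_j]=\ip{\va_i}{\E\vb_j}=R_{ij}$ whenever
$i\in C$.

(c) By (a) and the separation theorem, it suffices to show that every nonzero functional
$\sum_{ij\in E}w_{ij}R_{ij}$ attains its maximum over $P_d$ at a matrix of rank at most $r$.
The maximum is positive, and it is attained at an extreme point. This point is the Gram matrix
of unit vectors $\va_j$ spanning some $\R^k$. By extremality, the matrices $\va_j\va_j\T$ span
all symmetric $k\times k$ matrices \cite{LT1994}. Hence $\binom{k+1}2\le d$.

Suppose now that $G$ is bipartite with classes $I$ and $J$. Optimality in the single vector
$\va_i$ gives $\sum_{j:\,ij\in E}w_{ij}\va_j=\lambda_i\va_i$ for some $\lambda_i\ge0$. Thus
\[
  \sum_{i\in I}\lambda_i\va_i\va_i\T
  \;=\;\sum_{\substack{i\in I,\ j\in J\\ ij\in E}}w_{ij}\va_i\va_j\T
  \;=\;\sum_{j\in J}\lambda_j\va_j\va_j\T .
\]
The trace of the middle term is the maximum, so this linear relation is nontrivial, and
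$\binom{k+1}2\le d-1$. In both cases of (c) we obtain $k\le r$.
\end{proof}

For the negative results, the prescribed correlations must force the variables into a
low-dimensional subspace. Say that a symmetric $d\times d$ matrix is \emph{supported on $G$}
if its $(i,j)$ entry vanishes whenever $i$ and $j$ are distinct and nonadjacent. Let
$A\in\R^{d\times r}$ have rank $r$ and nonzero rows $\va_1\T,\dots,\va_d\T$. By a
\emph{stress} for $(G,A)$ we mean a positive semidefinite matrix, supported on $G$, whose
kernel is the column space of $A$. Such matrices are a standard tool in rigidity theory
\cite{Connelly1982}. They give a version for graphs of \cite[Thm.~2.2]{WWW2019} and
\cite[Lemma~2.1]{Phillips2026}.

\begin{lemma}\label{lem:stress}
If $(G,A)$ has a stress and $G$ is $F$-compatible, then there is a random vector $\vV$ in
$\R^r$ with $\ip{\va_j}{\vV}/|\va_j|\sim F$ for every $j$.
\end{lemma}

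\begin{proof}
Let $\Omega$ be a stress, and let $\Delta$ be the diagonal matrix with entries $|\va_j|$.
Replacing $A$ by $\Delta^{-1}A$ and $\Omega$ by $\Delta\Omega\Delta$, we may assume that
$AA\T\in P_d$. Choose $\vY$ with margins $F$ whose correlations agree with $AA\T$ on the edges.
As $\Omega$ is supported on $G$,
\[
  \E[\vY\T\Omega\vY]\;=\;\tr(\Omega AA\T)\;=\;0 .
\]
So $\vY\in\ker\Omega$ almost surely, and $\vY=A\vV$ with $\vV=(A\T A)^{-1}A\T\vY$.
\end{proof}

We will write explicit stresses as quadratic forms. Take $d-r$ linearly independent linear
forms $L_m(y_1,\dots,y_d)$ that vanish on the column space of $A$, and weights $w_m>0$. Then
$\sum_mw_mL_m^2$ is a stress provided that the coefficient of $y_iy_j$ is zero for all
distinct nonadjacent $i,j$.

\section{Uniform margins: multipartite graphs}\label{sec:uniform}

The law $u$ is uniform on $[-\sqrt3,\sqrt3]$ and has fourth moment $9/5$. Name the coordinates
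of $\R^{10}$ as $p_1,p_2,p_3,q_1,q_2,q_3,c_0,c_1,c_2,c_3$. Throughout this section, $A$ is the
$10\times4$ matrix of rank $4$ for which $A\vx$ has coordinates
\begin{equation}\label{eq:ten}
  p_i=z+x_i,\qquad q_i=z-x_i,\qquad c_0=x_1+x_2+x_3,\qquad c_i=2x_i-c_0,
\end{equation}
where $i=1,2,3$ and $z=x_4/\sqrt2$. Up to normalisation, its rows are the ten directions of
Wang and Zhang. The next lemma is their obstruction, for which we include a short proof.

\begin{lemma}[{after \cite[Thm.~3.2]{WZ2026}}]\label{lem:wz}
No random vector $\vV$ in $\R^4$ has $\ip{\va_j}{\vV}/|\va_j|\sim u$ for all ten rows of $A$.
\end{lemma}

\begin{proof}
Put $\rho=x_1^2+x_2^2+x_3^2$. Expanding \eqref{eq:ten} gives $\sum_jc_j^2=4\rho$,
$\sum_i(p_i^2+q_i^2)=2\rho+6z^2$, and
\[
  \sum_{j=0}^3c_j^4+4\sum_{i=1}^3(p_i^4+q_i^4)
  \;=\;12\,(\rho^2+4\rho z^2+2z^4)\;\ge\;12\,(\rho+\sqrt2\,z^2)^2 .
\]
Suppose that $\vV$ exists, and substitute $\vx=\vV$. The $c_j$ have variance $3$, and the
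$p_i$ and $q_i$ have variance $\frac32$. Hence $\E\rho=3$ and $\E z^2=\frac12$. The left side
of the display has mean $\frac95(4\cdot9+24\cdot\frac94)=162$. By Jensen's inequality, the
right side has mean at least $12(3+\frac{\sqrt2}2)^2=114+36\sqrt2>162$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:six}
None of the graphs
\[
  K_{1,3,6},\quad K_{2,2,6},\quad K_{2,3,5},\quad K_{3,3,4},\quad K_{2,4,4},\quad K_{1,4,5}
\]
is $u$-compatible.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:stress} and~\ref{lem:wz}, it is enough to divide the ten coordinates into
parts of the required sizes and give a stress. We use four lists of six linear forms, numbered
along the rows. Every form vanishes under the substitution \eqref{eq:ten}. Each list is
linearly independent, since four of its forms contain a variable found in no other form of the
list, and the remaining two are not proportional. It remains to check that in
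$\sum_mw_mL_m^2$ all products of two distinct variables from the same part cancel. For each
such product that occurs, we record half its coefficient in $L_1^2,\dots,L_6^2$. These vectors
must be orthogonal to the vector of weights.

\emph{The graphs $K_{1,3,6}$ and $K_{2,2,6}$.} Take
\[
\begin{array}{ll}
  3p_1+q_1-2q_2-2q_3-2c_0, & 3p_2-2q_1+q_2-2q_3-2c_0,\\
  3p_3-2q_1-2q_2+q_3-2c_0, & 3c_1+4q_1-2q_2-2q_3+c_0,\\
  3c_2-2q_1+4q_2-2q_3+c_0, & 3c_3-2q_1-2q_2+4q_3+c_0,
\end{array}
\]
with $\{p_1,p_2,p_3,c_1,c_2,c_3\}$ as the large part. The relevant vectors are
\[
\begin{array}{ll}
  q_1q_2:\ (-2,-2,4,-8,-8,4), & q_1c_0:\ (-2,4,4,4,-2,-2),\\
  q_2c_0:\ (4,-2,4,-2,4,-2), & q_3c_0:\ (4,4,-2,-2,-2,4).
\end{array}
\]
If the other parts are $\{q_3\}$ and $\{q_1,q_2,c_0\}$, use the weights $(1,1,1,1,1,4)$. If
they are $\{q_1,q_2\}$ and $\{q_3,c_0\}$, use $(1,1,4,1,1,1)$.

\emph{The graphs $K_{2,3,5}$ and $K_{3,3,4}$.} Take
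\[
\begin{array}{ll}
  2p_1-2p_2-c_1+c_2, & 2p_1-2p_3-c_1+c_3,\\
  2q_2-2q_3+c_2-c_3, & 2q_2-2q_1+c_2-c_1,\\
  p_1-q_1+c_2+c_3, & c_0+c_1+c_2+c_3,
\end{array}
\]
with weights $(1,2,3,1,1,2)$. The parts are $\{c_1,c_2,c_3\}$, $\{p_1,q_2\}$ and
$\{p_2,p_3,q_1,q_3\}$, with $c_0$ added to either of the last two. The vectors are
\[
\begin{array}{ll}
  c_1c_2:\ (-1,0,0,-1,0,1), & c_1c_3:\ (0,-1,0,0,0,1),\\
  c_2c_3:\ (0,0,-1,0,1,1). &
\end{array}
\]

\emph{The graph $K_{2,4,4}$.} Take
\[
\begin{array}{ll}
  p_1+q_1-p_3-q_3, & p_2+q_2-p_3-q_3,\\
  c_0+c_3-p_3+q_3, & c_1+c_2+p_3-q_3,\\
  2c_0-2p_1-2p_2+p_3+3q_3, & 2c_1-2p_1+2p_2+p_3-q_3,
\end{array}
\]
with weights $(1,1,2,2,1,1)$. The parts are $\{p_3,q_3\}$, $\{p_1,p_2,c_2,c_3\}$ and
$\{q_1,q_2,c_0,c_1\}$. The vectors are
\[
  p_3q_3:\ (1,1,-1,-1,3,-1),\qquad p_1p_2:\ (0,0,0,0,4,-4).
\]

\emph{The graph $K_{1,4,5}$.} Take
\[
\begin{array}{ll}
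  2q_3+2c_0-p_1+q_1-2p_2, & 2q_3+2c_3+p_1-q_1-2q_2,\\
  2q_3-2c_1-p_2+q_2-2q_1, & 2q_3-2c_2+p_2-q_2-2p_1,\\
  p_1+q_1-p_3-q_3, & p_2+q_2-p_3-q_3,
\end{array}
\]
with weights $(1,1,1,1,2,2)$. The parts are $\{q_3\}$, $\{p_1,q_1,p_2,q_2\}$ and
$\{p_3,c_0,c_1,c_2,c_3\}$. The vectors are
\[
\begin{array}{ll}
  p_1q_1:\ (-1,-1,0,0,1,0), & p_2q_2:\ (0,0,-1,-1,0,1),\\
  p_1p_2:\ (2,0,0,-2,0,0), & q_1p_2:\ (-2,0,2,0,0,0),\\
  p_1q_2:\ (0,-2,0,2,0,0), & q_1q_2:\ (0,2,-2,0,0,0).
\end{array}
\]
The required orthogonality holds in every case.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $G$ be a complete multipartite graph on $d$ vertices whose largest part has $n$ vertices.
Then $G$ is $u$-compatible if and only if
\[
  d\le9,\qquad\text{or}\qquad d-n\le3,\qquad\text{or}\qquad G\in\{K_{4,6},K_{5,5}\}.
\]
In particular, $K_{p,q}$ is $u$-compatible if and only if $\min(p,q)\le3$ or $p+q\le10$.
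\end{theorem}

\begin{proof}
($\Leftarrow$) Apply parts (b) and (c) of Lemma~\ref{lem:sph} with $r=3$.

($\Rightarrow$) Suppose that $d\ge10$, that $d-n\ge4$, and that $G$ is neither $K_{4,6}$ nor
$K_{5,5}$. By Lemma~\ref{lem:minor}, it suffices to find a graph from Lemma~\ref{lem:six} as a
minor of $G$. If $G$ has two parts, then it contains $K_{4,7}$ or $K_{5,6}$. Contracting one
edge gives $K_{1,3,6}$ or $K_{1,4,5}$.

Suppose that $G$ has at least three parts. If $d\ge11$, delete a vertex from a largest part.
At least three parts remain. If the largest part was unique, $d-n$ does not change. Otherwise
$2n\le d-1$, and its new value is $d-1-n\ge(d-1)/2\ge5$. Repeating this, we reach $d=10$ with
$n\le6$. While there are four or more parts, merge the two smallest by deleting the edges
between them; the merged part has at most five vertices. We end with three parts, each of size
at most six, and Lemma~\ref{lem:six} lists all such graphs on ten vertices.
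\end{proof}

\begin{remark}
The case $n=1$ is the theorem of \cite{DL2015} and \cite{WZ2026}. For two groups of variables
the first counterexamples need eleven variables, and the one on $K_{4,7}$ prescribes $28$
coefficients. We do not classify all $u$-compatible graphs.
\end{remark}

\section{Arcsine margins: all graphs}\label{sec:arcsine}

In this section $F$ is the law of $\sqrt2\cos\Theta$ for $\Theta$ uniform on $[0,\pi]$. Its
fourth moment is $\frac32$. Define two graphs on $\{1,\dots,6\}$ by their edges:
\[
\begin{aligned}
  \mathsf F_3&:\quad 12,\ 13,\ 23,\ 14,\ 24,\ 15,\ 35,\ 26,\ 36;\\
  \mathsf H_3&:\quad 16,\ 23,\ 14,\ 24,\ 15,\ 35,\ 26,\ 36.
\end{aligned}
\]
Thus $\mathsf F_3$ is a triangle with a further triangle on each side, and $\mathsf H_3$ is
$K_4$ with two adjacent edges subdivided. E.-Nagy, Laurent and Varvitsiotis
\cite[Thm.~5.1]{ELV2014} proved that
\begin{equation}\label{eq:elv}
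  \egd(G)\le2\qquad\Longleftrightarrow\qquad
  G\text{ has no }\mathsf F_3\text{ or }\mathsf H_3\text{ minor}.
\end{equation}
This identifies the graphs on which projections of a circle suffice. We must show that on the
remaining graphs no other construction succeeds. Consider the five unit vectors
\[
\begin{gathered}
  \va_1=(1,0,0),\qquad \va_2=\bigl(\tfrac12,\tfrac{\sqrt3}2,0\bigr),\qquad
  \va_3=\bigl(\tfrac12,0,\tfrac{\sqrt3}2\bigr),\\
  \va_4=\va_1-\va_2,\qquad \va_5=\va_1-\va_3 .
\end{gathered}
\]
They lie in two planes, and we show that no direction outside those planes can be added.

\begin{lemma}\label{lem:five}
Let $\vV$ be a random vector in $\R^3$ with $\ip{\va_j}{\vV}\sim F$ for $j=1,\dots,5$. If
$\vb=(\alpha,\beta,\gamma)$ is a unit vector with $\beta\gamma\ne0$, then $\ip{\vb}{\vV}$ does
not have law $F$.
\end{lemma}

\begin{proof}
Direct expansion gives
\[
  \sum_{j\in\{1,2,4\}}\ip{\va_j}{\vx}^2=\tfrac32(x_1^2+x_2^2),\qquad
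  \sum_{j\in\{1,2,4\}}\ip{\va_j}{\vx}^4=\tfrac98(x_1^2+x_2^2)^2 .
\]
So $V_1^2+V_2^2$ has mean $2$ and second moment $\frac89\cdot3\cdot\frac32=4$. It therefore
equals $2$ almost surely. The indices $1,3,5$ give $V_1^2+V_3^2=2$ in the same way. The angle
$\Theta=\arccos(V_1/\sqrt2)$ is uniform on $[0,\pi]$, and $|V_2|=|V_3|=\sqrt2\sin\Theta$.
Consequently $Z=\ip{\vb}{\vV}/\sqrt2$ is almost surely the value at $\Theta$ of one of the four
functions
\[
  h(\theta)=\alpha\cos\theta+(\pm\beta\pm\gamma)\sin\theta .
\]
For each of them, $h^2+h'^2$ is a constant, equal to $1-2|\beta\gamma|$ or to
$1+2|\beta\gamma|$. In the first case $\max h<1$. In the second,
$|h'|\ge\sqrt{2|\beta\gamma|}$ wherever $|h|\le1$, and $h$ has at most two intervals of
monotonicity in $[0,\pi]$. In both cases
$\mathbb P(1-\varepsilon\le h(\Theta)\le1)=O(\varepsilon)$ as $\varepsilon\downarrow0$. Summing
over the four functions,
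\[
  \mathbb P(1-\varepsilon\le Z\le1)=O(\varepsilon).
\]
If $\ip{\vb}{\vV}$ had law $F$, this probability would be $\pi^{-1}\arccos(1-\varepsilon)$,
which is at least $\pi^{-1}\sqrt{2\varepsilon}$.
\end{proof}

\begin{theorem}\label{thm:arcsine}
For the standardised arcsine law $F$ and every graph $G$,
\[
  S^F(G)=P(G)\qquad\Longleftrightarrow\qquad
  G\text{ has no }\mathsf F_3\text{ or }\mathsf H_3\text{ minor}.
\]
\end{theorem}

\begin{proof}
($\Leftarrow$) The law $F$ is $2$-spherical, so \eqref{eq:elv} and Lemma~\ref{lem:sph}(a)
apply.

($\Rightarrow$) By Lemma~\ref{lem:minor}, we need only show that $\mathsf F_3$ and
$\mathsf H_3$ are incompatible. In each case we add a sixth row to $\va_1,\dots,\va_5$ and give
a stress. For $\mathsf F_3$, take $\va_6=\va_2+\va_3$ and
\[
  (y_4-y_1+y_2)^2+(y_5-y_1+y_3)^2+(y_6-y_2-y_3)^2 .
\]
Each square involves the vertices of a triangle of $\mathsf F_3$. For $\mathsf H_3$, take
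$\va_6=\va_1+\va_2+\va_3$ and
\[
  (y_4-y_1+y_2)^2+(y_5-y_1+y_3)^2+(y_6-y_1-y_2-y_3)^2 .
\]
Here the terms in $y_1y_2$ and $y_1y_3$ cancel, and the other mixed terms correspond to the
eight edges of $\mathsf H_3$.

If either graph were compatible, Lemma~\ref{lem:stress} would give a random vector with
projections of law $F$ in all six directions. In both cases the second and third coordinates
of $\va_6$ equal $\sqrt3/2$, so this contradicts Lemma~\ref{lem:five}.
\end{proof}

\begin{remark}
Both forbidden minors have six vertices, so $G=K_d$ gives \cite[Thm.~4.1]{Phillips2026}. Both
have at least eight edges, so any seven entries of any correlation matrix can be attained with
arcsine margins. The eight entries used above for $\mathsf H_3$ cannot. They are
\[
\begin{gathered}
  R_{14}=R_{15}=\tfrac12,\qquad R_{24}=R_{35}=-\tfrac12,\qquad R_{23}=\tfrac14,\\
  R_{16}=\tfrac4{\sqrt{22}},\qquad R_{26}=R_{36}=\tfrac7{2\sqrt{22}} .
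\end{gathered}
\]
\end{remark}

\section{General margins: connectivity}\label{sec:general}

Let $r\ge1$, and let $G$ be $r$-connected. That is, $G$ has $d>r$ vertices, and it stays
connected when fewer than $r$ of them are removed. In particular, each vertex has at least $r$
neighbours. Write $\cL$ for the space of symmetric matrices supported on $G$. Let $\cM$ be the
set of pairs $(\Omega,A)$ such that $A\in\R^{d\times r}$, any $r$ rows of $A$ are linearly
independent, and $\Omega$ is a stress for $(G,A)$.

The set $\cM$ is not empty. Indeed, the theorem of Lov\'asz, Saks and Schrijver
\cite{LSS1989} provides vectors $\vu_1,\dots,\vu_d\in\R^{d-r}$, any $d-r$ of them linearly
independent, with $\vu_i\perp\vu_j$ for distinct nonadjacent $i,j$. Their Gram matrix $\Omega$
lies in $\cL$ and has an $r$-dimensional kernel. A nonzero vector in this kernel is a linear
relation among the $\vu_i$, so it has at most $r-1$ zero entries. Hence $(\Omega,A)\in\cM$
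whenever the columns of $A$ form a basis of the kernel. This way of obtaining stresses is due
to Alfakih \cite{Alfakih2017}; see also \cite{CGT2023}.

Thus few rows of $A$ lie on any hyperplane. To control higher moments we need the same for
hypersurfaces, and we obtain it by deforming $(\Omega,A)$. The first step is the transversality
argument associated with the strong Arnold property (see \cite{CdV1998}). We write $\Omega^+$
for the Moore--Penrose inverse.

\begin{lemma}\label{lem:deform}
Let $(\Omega,A)\in\cM$, and let $H\in\cL$ satisfy $A\T HA=0$. Then there is a smooth curve
$(\Omega(t),A(t))$ in $\cM$, equal to $(\Omega,A)$ at $t=0$, with $A'(0)=-\Omega^+HA$.
\end{lemma}

\begin{proof}
Let the columns of $B$ be an orthonormal basis of the range of $\Omega$, so that
$\Omega^+=B(B\T\Omega B)^{-1}B\T$. For $\Gamma\in\cL$ near $\Omega$, the matrix $B\T\Gamma B$
is positive definite. Put
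\[
  A_\Gamma=A-B(B\T\Gamma B)^{-1}B\T\Gamma A,\qquad
  \Phi(\Gamma)=A_\Gamma\T\Gamma A_\Gamma .
\]
We have $B\T\Gamma A_\Gamma=0$, so congruence by the invertible matrix $(A_\Gamma\ \,B)$ takes
$\Gamma$ to $\Phi(\Gamma)\oplus B\T\Gamma B$. It follows that $(\Gamma,A_\Gamma)\in\cM$ for
all $\Gamma$ near $\Omega$ with $\Phi(\Gamma)=0$. Since $\Omega A=0$, the derivatives of
$A_\Gamma$ and $\Phi$ at $\Omega$ in a direction $K\in\cL$ are $-\Omega^+KA$ and $A\T KA$.

The map $K\mapsto A\T KA$ sends $\cL$ onto the symmetric $r\times r$ matrices. To see this, let
a symmetric $S$ be orthogonal to its image. Then $\ip{S\va_i}{\va_j}=0$ for every edge $ij$.
The rows at the neighbours of $i$ span $\R^r$, so $S\va_i=0$ for every $i$, and $S=0$. By the
implicit function theorem, $\Phi^{-1}(0)$ contains a smooth curve through $\Omega$ with
velocity $H$. This curve has the required properties.
\end{proof}

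A \emph{form} is a real homogeneous polynomial on $\R^r$. Define
\[
  N(r,D)=\binom{2r-2}{r-1}\left[\binom{r+D}{D}+D\binom{r+1}2\right].
\]

\begin{lemma}\label{lem:forms}
For every $D\ge1$ there is $(\Omega,A)\in\cM$ such that each nonzero form of degree at most
$D$ vanishes at fewer than $N(r,D)$ of the rows of $A$.
\end{lemma}

\begin{proof}
For a set $W$ of vertices and $1\le e\le D$, let $\cQ_e(W)\subseteq\R^W$ be the space of
vectors $(Q(\va_v))_{v\in W}$, where $Q$ runs over the forms of degree $e$. Choose
$(\Omega,A)\in\cM$ to maximise the sum of the dimensions of all these spaces. None of the
dimensions can decrease under a sufficiently small perturbation. By maximality, all of them
are constant on a neighbourhood of $(\Omega,A)$ in $\cM$.

Fix a nonzero form $Q$ of degree $e$, where $1\le e\le D$, and put
\[
  W=\{v:Q(\va_v)=0\},\qquad \vn_v=\nabla Q(\va_v),\qquad W'=\{v\in W:\vn_v\ne0\}.
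\]
We claim that
\begin{equation}\label{eq:smooth}
  |W'|\;\le\;\binom{2r-2}{r-1}\left[\binom{r+e-1}{e}+\binom{r+1}2\right].
\end{equation}
The rows indexed by $W\setminus W'$ are zeros of a nonzero partial derivative of $Q$, which
has degree $e-1$. By induction on the degree, the claim therefore bounds $|W|$ by the sum of
the right sides of \eqref{eq:smooth} over $e=1,\dots,D$. As
$\sum_{e=1}^D\binom{r+e-1}e=\binom{r+D}D-1$, this proves the lemma.

To prove the claim, define a linear map $T\colon\cL\to\R^W$ by letting $T(H)_v$ be the inner
product of $\vn_v$ with row $v$ of $\Omega^+HA$. Let $U$ be its image. We first show that $U$
is small. Suppose that $A\T HA=0$, and take the curve given by Lemma~\ref{lem:deform}. The map
that evaluates forms of degree $e$ at the points $\va_v(t)$, $v\in W$, has constant rank for
small $t$. Its kernel therefore varies smoothly, and there is a smooth family of forms $Q_t$
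of degree $e$ with $Q_0=Q$ and $Q_t(\va_v(t))=0$ for $v\in W$. Differentiating at $t=0$ gives
$T(H)_v=\dot Q_0(\va_v)$, so $T(H)\in\cQ_e(W)$. The condition $A\T HA=0$ has codimension at
most $\binom{r+1}2$ in $\cL$, and $Q$ itself evaluates to zero on $W$. Hence
\begin{equation}\label{eq:U}
  \dim U\;\le\;\binom{r+e-1}e-1+\binom{r+1}2 .
\end{equation}

Next we use coordinatewise multiplication in $\R^W$. For each vertex $i$ of $G$, put
\[
  g_i=(\Omega^+_{vi})_{v\in W},\qquad \ell_i=(\ip{\vn_v}{\va_i})_{v\in W}.
\]
Apply $T$ to the matrix whose only nonzero entry is a $1$ in position $(i,i)$, and to the
matrix with $1$ in positions $(i,j)$ and $(j,i)$. This shows that
\[
  g_i\ell_i\in U\quad\text{for every vertex }i,\qquad
  g_i\ell_j+g_j\ell_i\in U\quad\text{for every edge }ij .
\]
Let $\Lambda$ be the space of vectors $(\ip{\vn_v}{\vb})_{v\in W}$ with $\vb\in\R^r$. Let
$U^*$ be the span of all products of one element of $U$ and $r-1$ elements of $\Lambda$. Since
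$\dim\Lambda\le r$,
\begin{equation}\label{eq:Ustar}
  \dim U^*\;\le\;\binom{2r-2}{r-1}\dim U .
\end{equation}

We show that $g_i\ell^r\in U^*$ for every vertex $i$ and every $\ell\in\Lambda$. Choose $r-1$
neighbours of $i$. Their rows together with $\va_i$ form a basis of $\R^r$. So $\ell^r$ is a
linear combination of monomials of degree $r$ in $\ell_i$ and the $r-1$ vectors $\ell_j$
belonging to these neighbours. Each such monomial contains the factor $\ell_i$, or else a
factor $\ell_j^2$. Its product with $g_i$ lies in $U^*$, in the first case because
$g_i\ell_i\in U$, and in the second because
\[
  g_i\ell_j^2\;=\;(g_i\ell_j+g_j\ell_i)\,\ell_j-(g_j\ell_j)\,\ell_i .
\]

Finally, choose $\ell\in\Lambda$ with no zero coordinate on $W'$. The kernel of $\Omega^+$ has
dimension $r$, so its submatrix formed by the rows in $W'$ has rank at least $|W'|-r$.
Multiplying these rows by nonzero numbers preserves the rank. The vectors
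$g_1\ell^r,\dots,g_d\ell^r$ therefore span a space of dimension at least $|W'|-r$, and
$|W'|\le r+\dim U^*$. Together with \eqref{eq:U}, \eqref{eq:Ustar} and
$r\le\binom{2r-2}{r-1}$, this gives \eqref{eq:smooth}.
\end{proof}

We say that $F$ is \emph{determined by its moments} if all its moments are finite and no other
law has the same ones. Graphs are counted up to isomorphism.

\begin{theorem}\label{thm:general}
Let $F$ be standardised and let $r\ge1$.
\begin{enumerate}
\item[(i)] If the fourth moment of $F$ is less than $3r/(r+2)$, then no $r$-connected graph
with at least $N(r,4)$ vertices is $F$-compatible.
\item[(ii)] If $F$ is determined by its moments, then infinitely many $r$-connected graphs are
$F$-compatible if and only if $F$ is $r$-spherical.
\item[(iii)] If $F$ is the standardised $\mathrm{Beta}(k,k)$ law, with $k>0$, then infinitely
many $r$-connected graphs are $F$-compatible if and only if $r\le2k+1$.
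\end{enumerate}
\end{theorem}

\begin{proof}
Write $m_e$ for the $e$-th moment of $F$. Suppose that $F$ has finite moments up to order $D$,
and that some $r$-connected graph with at least $N(r,D)$ vertices is $F$-compatible. This graph
has an edge, on which correlation $-1$ is attained, so $F$ is symmetric. Take $(\Omega,A)$ from
Lemma~\ref{lem:forms}, and let $\vV$ be given by Lemma~\ref{lem:stress}. The rows of $A$ span
$\R^r$, so $\E|\vV|^D<\infty$. For $1\le e\le D$, the function
$\vx\mapsto\E\ip{\vx}{\vV}^e-m_e|\vx|^e$ is a form of degree $e$, because $m_e=0$ for odd $e$.
It vanishes at every row of $A$, and hence identically:
\begin{equation}\label{eq:moments}
  \E\ip{\vx}{\vV}^e=m_e|\vx|^e\qquad(\vx\in\R^r,\ 1\le e\le D).
\end{equation}

(i) Suppose that such a graph is compatible, and take $D=4$. Then \eqref{eq:moments} with
$e=2$ gives $\E|\vV|^2=r$. Averaging the case $e=4$ over a standard Gaussian vector $\vx$ gives
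$3\,\E|\vV|^4=r(r+2)\,m_4$. Since $\E|\vV|^4\ge r^2$, we obtain $m_4\ge3r/(r+2)$, a
contradiction.

(ii) If $F$ is $r$-spherical, then the $r$-connected graphs $K_{r,q}$, $q\ge r$, are compatible
by Lemma~\ref{lem:sph}(b). Conversely, suppose that infinitely many $r$-connected graphs are
compatible. Their orders are unbounded, so for each $D\ge2$ some random vector $\vV_D$
satisfies \eqref{eq:moments}. As $\E|\vV_D|^2=r$, a subsequence converges in law, to
$\vV_\infty$ say. For fixed $e$ and $\vx$, we have
$\E\ip{\vx}{\vV_D}^{2e}=m_{2e}|\vx|^{2e}$ for all $D\ge2e$, which gives uniform integrability
of $\ip{\vx}{\vV_D}^e$. Thus $\vV_\infty$ satisfies \eqref{eq:moments} for every $e$. Since $F$
is determined by its moments, $\ip{\vx}{\vV_\infty}\sim F$ for every unit vector $\vx$. The
characteristic function of $\vV_\infty$ is then radial, so $F$ is $r$-spherical.

(iii) Up to scale, $F$ has density proportional to $(1-t^2)^{k-1}$ on $(-1,1)$, and
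$m_4=3(2k+1)/(2k+3)$. If $r>2k+1$, then $m_4<3r/(r+2)$ and (i) applies. If $r<2k+1$, this
density is the margin of the density proportional to $(1-|\vx|^2)^{k-(r+1)/2}$ on the unit ball
of $\R^r$. If $r=2k+1$, it is the margin of the uniform law on the unit sphere. In these two
cases $F$ is $r$-spherical and (ii) applies.
\end{proof}

\begin{remark}
For uniform margins, (i) applies with $r=4$, and $N(4,4)=2200$. The constants $N(r,4)$ are not
claimed to be sharp. We also leave open whether the hypothesis on moments can be removed from
(ii).
\end{remark}

\subsection*{Acknowledgements and disclosures}
The comparison of second and fourth moments used in all three proofs comes from
\cite{WWW2019}, and it was first applied to arcsine margins in \cite{Phillips2026}. The passage
from directions lying on no hypersurface to all directions, in Theorem~\ref{thm:general},
follows the idea of the sharp Cram\'er--Wold theorem of \cite{CFR2007}. This paper was produced
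by a large language model.

\end{document}
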